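\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kt}{\tilde k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Hidden birth events reveal the size history of a neutral population from a single tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden birth events are known to make time-dependent birth-death models identifiable from the distribution of trees. We show that they allow the actual population size $N$ to be reconstructed from one tree, without a model for the rates. Binary births, deaths and sampling events may occur in any sequence, provided each affects a uniformly chosen individual. The data are the reconstructed tree, the temporal order of its nodes, and the evolutionary distances along its branches. These distances arise from independent bursts at birth with a common unknown distribution, and from an unknown time-dependent clock shared by all lineages. We construct a finite-sample confidence band for $N$ that is valid for every such history. Where a tree with $n$ tips has $k$ lineages, its relative width is of order $(N^2\log n/k^3)^{1/5}$ or less. This holds if that quantity is small, bursts are distinguishable from the clock, and the clock, death and sampling rates are locally bounded relative to the birth rate. The cumulative birth, death and sampling rates are recovered as well. For Poisson and gamma bursts we prove a matching worst-case lower bound, already within smooth birth-death models. Under these conditions, and up to a logarithmic factor, $N^{2/3}$ lineages are thus sufficient and in the worst case necessary.
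\end{abstract}

\section{Introduction}
A reconstructed phylogeny records only the ancestors of a sample. The questions asked of it concern the whole population: how many hosts were infected, how many stem cells maintained a tissue, or how many species were alive, and how quickly they were replaced. The tree alone cannot answer them. Birth-death models with time-dependent rates fall into large congruence classes, whose members generate the same distribution of trees (Louca and Pennell 2020; Louca et al.\ 2021). In coalescent terms, the tree depends only on the ratio of population size to birth rate (Volz 2012). Restricting the rates, for instance to piecewise polynomials, can restore identifiability (Legried and Terhorst 2023), but the conclusions then rest on the restriction.

Sequences can be more informative than the tree. In burst models, genetic change accompanies birth events (Manceau et al.\ 2020; Douglas et al.\ 2025; Dieselhorst and Berg 2026). A birth then leaves a trace even if it is hidden, that is, if only one daughter is ancestral to the sample. Building on Bokma et al.\ (2012), Dieselhorst and Stadler (2026) proved that the joint distribution of the dated tree and the numbers of hidden births on its branches determines a birth-death model with continuously differentiable rates. They extended this to distances generated by Poisson or gamma bursts, allowing a strict clock in the latter case.

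Their theorems compare exact distributions within one class of models. They do not say what a single tree reveals, or how large it must be. Nor do they cover interacting individuals, as in a regulated tissue or an epidemic that exhausts its susceptible hosts. Other work estimates population sizes under specified models of transmission or growth (Vaughan et al.\ 2019; Moeller et al.\ 2023), or from observed transmission links (Hall 2026). Kim et al.\ (2015) give finite-sample bounds for the effective population size, using many independent coalescence times and, for pointwise guarantees, a bound on its variation.

Here, we treat the sequence of births, deaths and sampling events as completely unknown, and assume only that the population is neutral. From one tree with known node order and distances, we construct a confidence band for the number of living individuals through time (Theorem~\ref{th:band}). It requires neither smoothness nor a parametric family of bursts. We bound its width when bursts are distinguishable from a clock that is not too fast (Theorem~\ref{th:width}). Wherever the band is narrow, we also recover the realized cumulative rates (Theorem~\ref{th:rates}). Finally, for Poisson and gamma bursts, we show that no method has a better order of accuracy in the worst case (Theorem~\ref{th:lower}).

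Two observations underlie these results. First, a birth on a lineage is visible with probability $(k-1)/(N-1)$ when $k$ of $N$ individuals are ancestral to the sample. Births thus act as captures and coalescences as recaptures, as in the census of Schnabel (1938). Second, a population can shrink unnoticed, but it can only grow through births, which the tree detects. This one-sided constraint takes the place of a smoothness assumption. The idea of turning such a constraint into a confidence band comes from shape-restricted estimation (Hengartner and Stark 1995; D\"umbgen 2003).

\section{Results}
We first describe the population and the data. Time $\tau\geq0$ runs from the present back to the origin.

\begin{definition}[Neutral population]
A history is a finite list of births, deaths and sampling events at distinct times $\tau>0$ that can be carried out starting from one founder. A birth replaces an individual by two daughters. A death or a sampling event removes an individual. The population is neutral if, given the history, each event affects a uniformly chosen living individual, independently of all other choices.
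\end{definition}

Only the order of events will matter. Simultaneous events, such as sampling at the present or a mass extinction, are therefore included by listing them consecutively in random order. Let $n\geq2$ be the number of samples, $N(\tau)$ the number of living individuals, and $k(\tau)$ the number of lineages in the reconstructed tree. Both functions are right-continuous. In expressions that refer to an event, $N$ and $k$ without an argument denote the values $N(\tau-)$ and $k(\tau-)$ on its recent side.

Let $\Lambda(s,t)$, $M(s,t)$ and $\Psi(s,t)$ be the sums of $|\log N(\tau)-\log N(\tau-)|$ over the births, deaths and sampling events in $(s,t]$, respectively. These are the realized versions of the integrated per-capita rates $\int\lambda$, $\int\mu$ and $\int\psi$. We call $\Lambda(s,t)$ the number of generations between $s$ and $t$. A birth contributes between $1/N$ and $1/(N-1)$ to it. Going into the past, $N$ decreases only at births, so for $s<t$
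\begin{equation}
N(s)\leq \e^{\Lambda(s,t)}N(t),\qquad \frac1{N(t)}\leq\frac1{N(s)}+\sum_{\text{births in }(s,t]}\frac1{N(N-1)}. \label{eq:onesided}
\end{equation}

\begin{definition}[Burst model]
At each birth, the two daughters receive non-negative bursts $(\hat D,\hat D')$. These pairs are exchangeable, independent and identically distributed across births, and independent of the genealogy. The clock is a continuous non-decreasing function $\zeta(\tau)$. The distance $D$ along a branch is the sum of its bursts, from its hidden births and from the birth at its older end, and of a clock contribution. The latter is either the increment of $\zeta$ along the branch (deterministic clock) or an independent Poisson count with that mean (Poisson clock, in which case bursts are integers).
\end{definition}

The whole burst may go to one randomly chosen daughter, as in transmission or budding speciation. Exact counts of hidden births are the case $\hat D=1$, $\zeta=0$. We observe the tree, the order of its nodes and the distances. The type of clock is known, whereas $\zeta$ and the burst distribution are not. In Sections~\ref{sec:band} and~\ref{sec:width}, probabilities are conditional on the history and on $\zeta$. The results there hold whatever random mechanism generates these.

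We read the tree into the past, and say that a branch \emph{opens} at its recent end and \emph{closes} at its older end. The following description is standard (see King et al.\ 2022).

\begin{lemma}\label{lem:back}
Given the genealogy at all more recent times, a birth merges a given pair of lineages with probability $2/(N(N-1))$. It is a hidden birth on a given lineage with probability $2(N-k)/(N(N-1))$.
\end{lemma}
\begin{proof}
Between consecutive events, label the living individuals by independent uniform permutations. Each event gives a map from the labels on its recent side to the labels of their ancestors on its older side. By neutrality these maps are independent, and each is uniform among those possible for its type of event. The daughters at a birth are therefore a uniform pair of labels, independent of the more recent maps, which determine the lineages. Of the $N(N-1)/2$ pairs, one consists of two given lineages, and $N-k$ join a given lineage to a non-ancestral individual.
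\end{proof}

\subsection{A confidence band for the population size from a single tree}\label{sec:band}
We use only two bits from each branch. For $\nu\in\{1,2\}$, declare the branch \emph{clean} with probability $\e^{-\nu D}$, independently of everything else. Equivalently, place Poisson marks at rate $\nu$ per unit distance and call unmarked branches clean. A burst is then marked with probability $p_\nu=1-\E(\e^{-\nu\hat D})<1$. The clock marks each lineage with intensity $\phi_\nu\,\dd\zeta$, where $\phi_\nu=\nu$ for a deterministic clock and $\phi_\nu=1-\e^{-\nu}$ for a Poisson clock.

Put $\gamma=\phi_1/\phi_2$ and $p_*=p_1-\gamma p_2$. For the two types of clock,
\[
p_*=\tfrac12\E\big((1-\e^{-\hat D})^2\big)\qquad\text{and}\qquad p_*=\frac{\E\big((1-\e^{-\hat D})(\e^{-1}-\e^{-\hat D})\big)}{1+\e^{-1}},
\]
respectively. We call bursts \emph{distinguishable from the clock} if $p_*>0$. This means $P(\hat D>0)>0$ in the first case, which includes the absence of a clock, and $P(\hat D\geq2)>0$ in the second.

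Fix $\alpha\in(0,1)$ and let $L=\log(100n^4/\alpha)$. A \emph{window} $(a,m)$ consists of the time $a$ of a node (a tip or a coalescence) and an integer $m$ with
\[
16L\leq m\leq K/20,\qquad\text{where } K=k(a).
\]
Prune all samples older than $a$. A branch of the pruned tree is a chain of original branches, and it is clean if all of them are. Lemma~\ref{lem:back} still applies, with the pruned samples counted as deaths. Let $\kt$ be the number of lineages in the pruned tree, and let $t_1<t_2<\cdots$ be its coalescence times beyond $t_0=a$. Block $l$ consists of $t_{(l-1)m+1},\dots,t_{lm}$. Put $\chi=(1-4m/K)^2$. The first two steps below are carried out for each $\nu$, and we omit this index.

\emph{Step 1: the size of the bursts.} For $il\in\{23,45,16\}$, let $\mathcal E_{il}$ be the set of branches that open in block $i$ and close in block $l$. Let $f^\pm_{il}$ be the fraction of them that are clean, plus or minus $2\sqrt{L/|\mathcal E_{il}|}$. Our interval for $p$ is
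\begin{equation}
f^-_{23}\leq 1-p\leq f^+_{23}f^+_{45}/f^-_{16}. \label{eq:p}
\end{equation}

\emph{Step 2: the accumulation of marks.} Call the $K$ branches that are open at $a$ the \emph{cohort}. Let $Y_j$ be the number of clean cohort branches that close at $t_j$, and put $y_j=KY_j/(K-j)$. Let $S_l$ be the sum of the $y_j$ over block $l$. With $S=S_1+\dots+S_4$ and $\Delta=75\sqrt{L(S+L)}$, form the interval
\begin{equation}
\chi m\,\frac{S_2-S_3-\Delta}{S_1+\Delta}\leq T\leq\frac m\chi\,\frac{S_2-S_3+\Delta}{S_4-\Delta}. \label{eq:T}
\end{equation}
The unknown $T$ is a weighted intensity of marks, defined in \eqref{eq:TH} below.

\emph{Step 3: the population size.} Discard the window if, for some $\nu$, a set $\mathcal E_{il}$ is empty, $f^-_{16}\leq0$, $S_4\leq\Delta$, or one of the intervals is empty. Discard it also if the intervals allow $p_1\leq\gamma p_2$. Otherwise, let $H^-$ and $H^+$ be the minimum and maximum of $(T_1-\gamma T_2)_+/(p_1-\gamma p_2)$ over the four intervals, where $x_+=\max(x,0)$. Put
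\[
U^+=K+\frac{K^2H^+}{2(m-2\sqrt{mL})^2},\qquad
U^-=\chi\Big(K+\frac{K^2H^-}{2(m+2\sqrt{mL})^2}\Big),\qquad v=\frac{32m}{K^2}.
\]
Define $N^+(\tau)$ as the minimum of $1/(1/U^+-v)_+$ over the retained windows with $\tau\in[a,t_m]$, or $\infty$ if there are none. Define $N^-(\tau)$ as the maximum of $k(\tau)$ and of $1/(1/U^-+v)$ over the retained windows with $\tau\in[t_{3m},t_{8m}]$.

\begin{theorem}\label{th:band}
For every history of a neutral population and every burst model, there is an event $\G$ of probability at least $1-\alpha$ on which
\[
N^-(\tau)\leq N(\tau)\leq N^+(\tau)\qquad\text{for all }\tau.
\]
\end{theorem}

\begin{proof}
We repeatedly compare a sum $\Sigma$ of jumps of size at most $b$ with its compensator $\Sigma^*$, that is, its accumulated conditional expectation. By Lemma~\ref{lem:conc} in the Appendix, with high probability
\begin{equation}
\big|\sqrt{\Sigma}-\sqrt{\Sigma^*}\big|\leq2\sqrt{bL},\qquad\text{and hence}\qquad \tfrac12\Sigma^*-4bL\leq\Sigma\leq2\Sigma^*+8bL, \label{eq:conc}
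\end{equation}
over all intervals at once. Let $\G$ be the event that all concentration bounds used here and in Section~\ref{sec:width} hold. Appendix~\ref{app:conc} lists them and shows that $P(\G)\geq1-\alpha$. We now fix a window.

\emph{The interval \eqref{eq:p} contains $p$.} Condition on the pruned tree and its node times. The births that are not coalescences then act independently. By Lemma~\ref{lem:back}, each falls on a given lineage with probability
\[
\frac{2(N-\kt)}{N(N-1)-\kt(\kt-1)}=\frac2{N+\kt-1}.
\]
A branch from $t_i$ to $t_j$ is therefore clean with probability $(1-p)\pi(t_j)/\pi(t_i)$, where
\begin{equation}
\pi(\tau)=\e^{-\phi\zeta(\tau)}\prod\Big(1-\frac{2p}{N+\kt-1}\Big) \label{eq:pi}
\end{equation}
and the product runs over these births in $(a,\tau]$. Let $f_{il}$ be the average of this probability over $\mathcal E_{il}$. As $\pi$ is positive and non-increasing,
\[
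f_{23}\geq(1-p)\frac{\pi(t_{3m})}{\pi(t_m)},\qquad f_{45}\geq(1-p)\frac{\pi(t_{5m})}{\pi(t_{3m})},\qquad f_{16}\leq(1-p)\frac{\pi(t_{5m})}{\pi(t_m)}.
\]
Hence $f_{23}\leq1-p\leq f_{23}f_{45}/f_{16}$.

It remains to see that $f^-_{il}\leq f_{il}\leq f^+_{il}$. Each hidden birth marks at most one branch, and clock marks are independent. The indicators that branches have no mark strictly between their ends are thus negatively associated, so Hoeffding's inequality applies to them (Dubhashi and Ranjan 1998). Their sum over $\mathcal E=\mathcal E_{il}$ is within $\sqrt{L|\mathcal E|/2}$ of its mean, except with probability $2\e^{-L}$. Given these indicators, the closing bursts are independent between nodes, and a node closes at most two branches. By Hoeffding's inequality they add an error of at most $\sqrt{L|\mathcal E|}$, again except with probability $2\e^{-L}$. This proves \eqref{eq:p} on $\G$.

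\emph{The interval \eqref{eq:T} contains $T$.} Define the weights $w_j=(m-|j-2m-1|)_+$, which sum to $m^2$, and let $w(\tau)=w_j$ on $(t_{j-1},t_j]$. This function is predictable and vanishes outside $(t_m,t_{3m}]$. Let $\dd G$ be the intensity with which hidden births and the clock mark a given lineage. We set
\begin{equation}
T=\int w\,\dd G=pH+\phi\int w\,\dd\zeta,\qquad H=\sum_{\text{births}}w\,\frac{2(N-\kt)}{N(N-1)}. \label{eq:TH}
\end{equation}

Let $Z(\tau)$ count the cohort branches that are open at $\tau$ and have no mark so far. It is non-increasing. Put $F=2KZ/(\kt(\kt-1))$, and let $Y'_j$ be the number of these branches that close at $t_j$, whether or not the closing burst is marked. Write $\E_j$ for the expectation given $t_j$ and everything more recent. The merging pair is uniform, so $\E_jY'_j=2Z(t_j-)/(K-j+1)$ and $\E_jY_j=(1-p)\E_jY'_j$. It follows that
\[
\E_jy_j=(1-p)F(t_j-),\qquad F(t_j-)-F(t_j)=\frac{2K(Y'_j-\E_jY'_j)}{(K-j)(K-j-1)}.
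\]
Since $S_2-S_3=\sum_j(w_{j+1}-w_j)y_j$, summation by parts gives $S_2-S_3=X+W$ with
\begin{align*}
X&=(1-p)\sum_jw_j\big(F(t_{j-1})-F(t_j-)\big),\\
W&=\sum_{j=m+1}^{3m}\frac K{K-j}\Big[(w_{j+1}-w_j)(Y_j-\E_jY_j)+\frac{2(1-p)w_{j+1}}{K-j-1}(Y'_j-\E_jY'_j)\Big].
\end{align*}
The sum $X$ jumps by at most $1$ whenever an open cohort branch receives its first mark. Its compensator is
\begin{equation}
X^*=(1-p)\int w(\tau)F(\tau-)\,\dd G(\tau). \label{eq:X}
\end{equation}
The sum $W$ is a martingale. We have $K/(K-j)\leq5/4$, $2w_{j+1}\leq K-j-1$ and $Y_j\leq Y_j'\leq2$. Its increments are therefore at most $5$ in absolute value, with conditional variance at most $13\,\E_jy_j$.

Let $S^*_l$ be the sum of $\E_jy_j$ over block $l$, and write $x=\sqrt{L(S+L)}$. As $y_j\leq4$, Lemma~\ref{lem:conc} gives
\[
|S_l-S_l^*|\leq24x,\qquad |W|\leq2\sqrt{13L}\,\big(\sqrt S+4\sqrt L\big)+5L\leq42x.
\]
Thus $X\leq43(S+L)$, and $|X-X^*|\leq4\sqrt{LX}+4L\leq31x$. Altogether,
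\begin{equation}
|S_2-S_3-X^*|\leq\Delta,\qquad |S_l-S^*_l|\leq\Delta\quad(l=1,\dots,4). \label{eq:err}
\end{equation}
Before $t_{4m}$ we have $2Z/K\leq F\leq2Z/(\chi K)$. Because $Z$ is non-increasing, this implies
\[
\chi S_4^*/m\leq(1-p)F(\tau-)\leq S_1^*/(\chi m)\qquad\text{for }\tau\in(t_m,t_{3m}].
\]
Inserting these bounds into \eqref{eq:X} and using \eqref{eq:err} proves \eqref{eq:T}.

\emph{The band contains $N$.} By \eqref{eq:TH}, the clock cancels in $T_1-\gamma T_2=p_*H$. For a retained window, therefore, $H^-\leq H\leq H^+$. The weighted number of coalescences $\sum_jw_j=m^2$ has compensator
\[
\Omega=\sum_{\text{births}}w\,\frac{\kt(\kt-1)}{N(N-1)},
\]
and \eqref{eq:conc} gives $|\sqrt\Omega-m|\leq2\sqrt{mL}\leq m/2$. Now
\begin{equation}
\bar N=K+\frac{K^2H}{2\Omega} \label{eq:Nbar}
\end{equation}
is a weighted average, over the births in $(t_m,t_{3m}]$, of the numbers $K+K^2(N-\kt)/(\kt(\kt-1))$. Each of these lies between $N$ and $N/\chi$. Hence one of these births has $N\leq\bar N\leq U^+$, and one has $N\geq\chi\bar N\geq U^-$.

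Finally, apply \eqref{eq:conc} to the $8m$ coalescences in $(a,t_{8m}]$. This gives
\[
\sum_{\text{births in }(a,t_{8m}]}\frac1{N(N-1)}\leq\frac{(\sqrt{8m}+2\sqrt L)^2}{(K-8m)^2}\leq v.
\]
By \eqref{eq:onesided}, we conclude that $1/N(\tau)\geq1/U^+-v$ on $[a,t_m]$, and that $1/N(\tau)\leq1/U^-+v$ on $[t_{3m},t_{8m}]$.
\end{proof}

\subsection{Accuracy of the reconstructed history}\label{sec:width}
The next theorem shows that the band follows the true trajectory up to a relative error of order $\delta$ and a shift of $\delta$ generations. It places no restriction on deaths or sampling, and the band does not need to know $\delta$.

\begin{theorem}\label{th:width}
Consider a neutral population with bursts that are distinguishable from the clock, and let $A>0$. There are constants $\delta_0,C>0$, depending only on $p_1,p_2,\gamma$ and $A$, such that the following holds on $\G$. Let $s<t$ be any times for which $\delta=\Lambda(s,t)$ satisfies
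\begin{equation}
\left(\frac{L\,N(t)^2}{k(s)^3}\right)^{1/5}\leq\delta\leq\delta_0, \label{eq:delta}
\end{equation}
and suppose that $\zeta(t)-\zeta(u)\leq A\Lambda(u,t)$ for all $u\leq s$ with $\Lambda(u,t)\leq1$. Then
\[
N^+(s)\leq N(t)+C\delta N(t)\qquad\text{and}\qquad N^-(t)\geq N(s)-C\delta N(t).
\]
\end{theorem}

\begin{proof}
The positive constants $c,C$ and those in $O(\cdot)$ depend only on $p_1,p_2,\gamma,A$, and may change between lines. We take $\delta_0$ small enough for each step. Put $K=k(s)$, $R=N(t)$ and $Q=K^2/R$. By \eqref{eq:onesided} we have $K\leq N(s)\leq2R$, so $Q\leq2K$. Assumption \eqref{eq:delta} gives
\begin{equation}
L\leq\delta^5Q^2/K\leq2\delta^5Q. \label{eq:L}
\end{equation}
Let $a$ be the largest node time not exceeding $s$, so that $k(a)=K$.

\emph{Many branches are unmarked at time $s$.} Extend $Z$ to $\tau<a$ as the number of open branches with no mark so far. A counted branch is lost when it is marked or closes. At a birth this has probability at most $2/N$, and the clock causes it with intensity at most $2\,\dd\zeta$. If $Z\leq z$ on $[u,u')$, then by \eqref{eq:conc} the number of losses in $(u,u']$ is at most
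\begin{equation}
4z\big(\Lambda(u,u')+\zeta(u')-\zeta(u)\big)+16L. \label{eq:loss}
\end{equation}
We use this for the full tree up to $s$ and for the cohort beyond $s$.

Put $h=1/(16(1+A))$. Let $u$ be the smallest time such that $\Lambda(u,s)\leq h$ and $k\geq K/2$ on $[u,s]$. Since $k(0)=0$, one of the two conditions fails just before $u$. If it is the second, then $(u,s]$ contains at least $K/2-1$ tips. If it is the first, then $\Lambda(u,s)\geq h-2/K\geq h/2$. As $N\leq2R$ on $[u,s]$, the number of coalescences in $(u,s]$ then has compensator at least $Q\Lambda(u,s)/16$. In both cases, \eqref{eq:conc} and \eqref{eq:L} show that at least $z=cQ$ branches open in $(u,s]$.

For $\delta\leq h$ we have $\Lambda(u,s)+\zeta(s)-\zeta(u)\leq(1+A)\Lambda(u,t)\leq1/8$. If $Z\leq z$ throughout $[u,s]$, then \eqref{eq:loss} gives $Z(s)\geq z/2-16L$. Otherwise, either $Z(s)>z$, or we apply \eqref{eq:loss} from the last time at which $Z$ drops to $z$ or below, and obtain $Z(s)\geq z/2-16L-2$. In all cases,
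\begin{equation}
Z(s)\geq cQ. \label{eq:Z}
\end{equation}

\emph{Choice of windows.} Let $j^*$ be the number of coalescences of the pruned tree in $(s,t]$. There are none in $(a,s]$. On $[s,t]$ we have $N(s)/2\leq N\leq2R$, so the compensator of $j^*$ is at most $4\delta K^2/N(s)$. By \eqref{eq:conc} and \eqref{eq:L}, $j^*\leq C\delta K^2/N(s)\leq C\delta K$. Hence $\kt\geq K/2$ on $[s,t]$, and the compensator is at least $\delta Q/16$. We obtain
\[
c\delta Q\leq j^*\leq C\delta K^2/N(s).
\]
Put $m_2=\lfloor j^*/6\rfloor$ and $m_1=\lceil c_1\delta Q\rceil$, where the constant $c_1>0$ is small enough that $m_1\leq m_2$. For either choice of $m$, \eqref{eq:L} yields
\begin{equation}
m/K=O(\delta),\qquad L/m=O(\delta^4),\qquad LK/m^2=O(\delta^3). \label{eq:m}
\end{equation}
Thus $(a,m)$ is a window, and its first six blocks lie in $(s,t]$.

\emph{The interval for $p$ is short.} Consider the $m$ branches that open in block $i$. At a coalescence, the expected number of them that close is $2/\kt$ times the number that are open. The number closed by $t_{6m}$ therefore has compensator $O(m^2/K)=O(\delta m)$, and is at most $m/2$. During a later block $l\leq6$ the compensator is consequently at least $m^2/K$. By \eqref{eq:conc} and \eqref{eq:m}, $|\mathcal E_{il}|\geq m^2/(4K)$, and so $f^\pm_{il}=f_{il}+O(\delta^{3/2})$. Moreover, \eqref{eq:pi} gives $\pi(t)/\pi(s)\geq1-2(1+A)\delta$, whence $f_{il}=1-p+O(\delta)$. The interval \eqref{eq:p} thus has length $O(\delta)$.

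\emph{The interval for $T$ is short.} By \eqref{eq:L}--\eqref{eq:Z}, $Z(t)\geq(1-C\delta)Z(s)$. Therefore $(1-p)F=(1+O(\delta))\sigma/m$ on $[s,t_{4m}]$, where
\[
\sigma=2(1-p)mZ(s)/K\geq c\delta Q^2/K\geq cL/\delta^4.
\]
It follows that $S_l^*=(1+O(\delta))\sigma$, $S=O(\sigma)$ and $\Delta=O(\delta^2\sigma)$. By \eqref{eq:X} and \eqref{eq:err}, the denominators $S_1+\Delta$ and $S_4-\Delta$ in \eqref{eq:T} equal $(1+O(\delta))\sigma$, while
\[
S_2-S_3\pm\Delta=(1+O(\delta))\sigma T/m+O(\delta^2\sigma).
\]
Since $T\leq2(1+A)m\delta$, both ends of \eqref{eq:T} equal $T+O(m\delta^2)$.

\emph{Conclusion.} As $p_*>0$, these estimates show that the window is retained. Using $H\leq2m\delta$, they also give $H^\pm=H+O(m\delta^2)$. Comparison with \eqref{eq:Nbar} yields
\[
U^\pm=(1+O(\delta))\bar N+O(K^2\delta^2/m)=(1+O(\delta))\bar N+O(\delta R).
\]
By \eqref{eq:onesided}, $\e^{-\delta}N(s)\leq\bar N\leq\e^\delta R/\chi$. Hence $U^+\leq R+C\delta R$ and $U^-\geq N(s)-C\delta R$.

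For $m=m_1$ we have $s\in[a,t_m]$ and $v=O(\delta/R)$, which gives the bound on $N^+(s)$. For $m=m_2$ we have $t\in[t_{3m},t_{8m}]$ and $v=O(\delta/N(s))$. With $U=\min(U^-,N(s))$, we obtain $N^-(t)\geq U(1-vU)\geq N(s)-C\delta R$.
\end{proof}

To bound the width at a time $\tau$, apply the theorem to intervals $(s,\tau)$ and $(\tau,t)$ of about $\delta$ generations each. If $M(s,t)+\Psi(s,t)=O(\delta)$, then $N$ varies by a factor $1+O(\delta)$ on $[s,t]$, and so $N^+(\tau)/N^-(\tau)=1+O(\delta)$. For fixed $\alpha$, condition \eqref{eq:delta} permits $\delta$ of order
\begin{equation}
\left(N^2\log n/k^3\right)^{1/5}. \label{eq:rate}
\end{equation}
This tends to zero when $k\gg N^{2/3}(\log n)^{1/3}$, so the sampled fraction may vanish. At a mass extinction, the theorem applies separately on either side.

\subsubsection*{Implications for birth, death and sampling rates}
With sums over the nodes in $(s,t]$, and summands evaluated on their recent side, define
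\[
\hat\Lambda=\sum_{\text{coalescences}}\frac{N^-}{k(k-1)},\qquad \hat\Psi=\sum_{\text{tips}}\frac1{N^-},\qquad \hat M=\hat\Lambda-\hat\Psi+\log\frac{N^-(t)}{N^-(s)}.
\]
The assumptions of the next theorem can be checked from the data.

\begin{theorem}\label{th:rates}
On $\G$, the following holds for all $s<t$ and $\varepsilon\in(0,1]$. If $N^+\leq(1+\varepsilon)N^-$ and $LN^+\leq\varepsilon^2k(k-1)$ throughout $[s,t]$, then
\[
|\hat\Lambda-\Lambda|+|\hat M-M|+|\hat\Psi-\Psi|\leq C\varepsilon(1+\Lambda+\Psi),
\]
where $\Lambda$, $M$ and $\Psi$ refer to $(s,t]$ and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The assumptions and Theorem~\ref{th:band} give $L/\varepsilon^2\leq k-1$. Hence $u=\lfloor L/\varepsilon^2\rfloor\leq n$ and $1/(N-1)\leq\varepsilon$. Let $\Sigma_u$ jump at each coalescence by
\[
\frac{N(N-1)}{k(k-1)}\log\frac N{N-1}\in\left[\frac{N-1}{k(k-1)},\frac N{k(k-1)}\right],
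\]
provided this number is at most $1/u$. The proviso holds at every birth in $(s,t]$. By Lemma~\ref{lem:back}, the compensator over this interval is then exactly $\Lambda$. Thus \eqref{eq:conc} gives $|\sqrt{\Sigma_u}-\sqrt\Lambda|\leq2\sqrt{L/u}\leq3\varepsilon$. Comparing summands shows that $\hat\Lambda=(1+O(\varepsilon))\Sigma_u$ and $\hat\Psi=(1+O(\varepsilon))\Psi$. The bound for $\hat M$ follows from the identity $\log(N(t)/N(s))=M+\Psi-\Lambda$.
\end{proof}

\subsection{Limits on the information in hidden birth events}\label{sec:lower}
The band ignores node dates and most of the information in the distances. Nevertheless, the order \eqref{eq:rate} cannot be improved in general. In the following theorem, $\kappa$ is the scale of $k$ and $r$ is the scale of $N/k$, so that $r^2/\kappa$ corresponds to $N^2/k^3$.

\begin{theorem}\label{th:lower}
Suppose that there is no clock, and that all bursts are independent with a known Poisson or gamma distribution. There are constants $c,C>0$ such that the following holds for all large $\kappa$ and all $r\geq16$. Put $\varepsilon_0=\min\{1,(r^2\log\kappa/\kappa)^{1/5}\}$. There exist times $\tau_1,\dots,\tau_J$ and $J$ congruent birth-death models with extant sampling, smooth rates and $1/4\leq\mu/\lambda\leq3/2$, each conditioned on leaving a sample, with these properties.
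\begin{enumerate}
\item[(a)] In each model, with probability at least $0.9$, the numbers $n$, $k(\tau_j)$ and $N(\tau_j)/r$ all lie between $c\kappa$ and $C\kappa$.
\item[(b)] For any estimator $\hat N$ based on the dated tree and its distances, at least one of the models satisfies
\[
P\Big(\max_j\big|\hat N(\tau_j)/N(\tau_j)-1\big|\geq c\varepsilon_0\Big)\geq\tfrac12.
\]
\end{enumerate}
If the exact number of hidden births on every branch is observed, the same holds with $c\varepsilon_0/(\log(\e/\varepsilon_0))^{1/5}$ in place of $c\varepsilon_0$.
\end{theorem}

\begin{proof}
\emph{The models.} Place the origin at time $\log\kappa$. Given a smooth function $\lambda>1$, set
\[
q=1/\lambda,\qquad \rho=q(0),\qquad \mu=\lambda(1-q-q'),
\]
where $\rho$ is the sampling probability. Then $q$ solves $q'=(\lambda-\mu)q-\lambda q^2$. If $\mu\geq0$, it is therefore the probability of leaving a sampled descendant. The reconstructed tree is a Yule tree with rate $\lambda q=1$ (Louca and Pennell 2020), whatever the choice of $\lambda$. Given this tree, the numbers of hidden births are independent Poisson variables, with mean $\beta=2\int\lambda(1-q)=2\int(\lambda-1)$ along each branch (Dieselhorst and Stadler 2026, Theorem~A.1).

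Let $\varepsilon=c_0\varepsilon_0$, or $\varepsilon=c_0\varepsilon_0/(\log(\e/\varepsilon_0))^{1/5}$ for exact counts, where $c_0$ is a small constant. In both cases $\varepsilon\geq c_0\kappa^{-1/5}$. Fix a smooth function $g$ supported in $[-1,1]$ with $\int g=0$, $g(0)>0$ and $|g|,|g'|\leq1/32$. For $\omega\in(0,1]$, to be chosen below, put
\[
\lambda_0(\tau)=\frac r{\omega+\sin^2(r\tau/4)},\qquad \lambda_j(\tau)=\lambda_0(\tau)+\varepsilon r\,g\Big(\frac{r(\tau-\tau_j)}\varepsilon\Big).
\]
We choose disjoint intervals $I_j=[\tau_j-\varepsilon/r,\tau_j+\varepsilon/r]$ within the part of $[0,1]$ where $\sin^2(r\tau/4)\geq1/2$. There is room for at least $r/(8\pi\varepsilon)$ of them. Since $r/\varepsilon\geq(\kappa/\log\kappa)^{1/5}$, we may take $J=\lceil\kappa^{1/6}\rceil$.

We have $\lambda_0\geq r/2$ and $|q_0'|\leq1/4$ everywhere, and $\lambda_0\leq2r$ on each $I_j$. Hence $\lambda_j\geq\frac{15}{16}\lambda_0$, which gives $q_j\leq1/4$ and $|q_j'|\leq(16/15)^2(1/4+1/8)<1/2$. This proves the bounds on $\mu/\lambda$.

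\emph{The models are hard to distinguish.} Let $P_j$ be the distribution of the data under $\lambda_j$. The tree has the same distribution in all models, so the Kullback--Leibler divergence $\KL(P_j\|P_0)$ is the expected sum of the divergences on the branches.

Consider a branch of duration $x/r$, and let $d$ be the absolute difference between its two Poisson means. As $\int g=0$, we have $d=0$ unless one end of the branch lies in $I_j$. In any case, $d\leq\varepsilon\min(x,\varepsilon)$, and the mean under $\lambda_0$ satisfies $\beta\geq x/2$. The divergence on the branch is thus at most
\[
d^2/\beta\leq2\varepsilon^4/\max(x,\varepsilon).
\]
If only distances are observed, it is also at most $Cd^2\leq C\varepsilon^4$, by Lemma~\ref{lem:kl}.

If the closed time span of a branch contains a zero of $\sin(r\tau/4)$, then $\beta\to\infty$ as $\omega\to0$. The expected number of branches is finite. By dominated convergence, we can fix $\omega$ so that these branches contribute at most $1$ in expectation, for every $j$. Every other branch with an end in $I_j$ joins two coalescences and has $x\leq4\pi$. In the Yule tree, such branches with ends $\tau<\tau'$ have intensity $2\kappa\e^{-\tau'}\e^{-(\tau'-\tau)}\leq2\kappa$. Integrating over the end in $I_j$ and over $x$, we find
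\[
\KL(P_j\|P_0)\leq1+\frac{C\kappa\varepsilon^5}{r^2}\qquad\text{or}\qquad \KL(P_j\|P_0)\leq1+\frac{C\kappa\varepsilon^5\log(\e/\varepsilon)}{r^2},
\]
for distances and for exact counts, respectively. For small $c_0$ and large $\kappa$, either bound is at most $\frac18\log J$. By Fano's inequality (see Tsybakov 2009), any rule identifies a uniformly chosen model with probability at most
\begin{equation}
\frac{\max_j\KL(P_j\|P_0)+\log2}{\log J}\leq\frac14. \label{eq:fano}
\end{equation}

\emph{An accurate estimator would distinguish them.} The number $k(\tau)$ is geometric with mean $\kappa\e^{-\tau}$. With probability tending to one, it is therefore at least $\sqrt\kappa$ throughout $(0,2]$. In model $i$, given $N(\tau)$, it is binomial with mean $b=N(\tau)/\lambda_i(\tau)$, conditioned to be positive. Put $\eta=\varepsilon g(0)/20$ and consider the event that $k(\tau)\geq\sqrt\kappa$ and $|b/k(\tau)-1|>\eta$. If $b\geq1$, the conditioning at most doubles probabilities, and Chernoff's inequality bounds its probability by $4\exp(-c\eta^2\sqrt\kappa)$. If $b<1$, its probability is at most $2/\lceil\sqrt\kappa\rceil!$. Both bounds are $o(1/J)$. With probability tending to one, we thus have
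\begin{equation}
\left|\frac{N(\tau_j)}{k(\tau_j)\lambda_i(\tau_j)}-1\right|\leq\eta\qquad\text{for all }j. \label{eq:ratio}
\end{equation}
Together with $k(2)\leq k(\tau_j)\leq n$ and the geometric distributions of $k(2)$ and $n$, this proves (a).

The ratio $\lambda_i(\tau_j)/\lambda_0(\tau_j)$ is at least $1+10\eta$ for $j=i$, and equals $1$ otherwise. Suppose that \eqref{eq:ratio} holds and that all relative errors of $\hat N$ are below $\eta$. Then $j=i$ is the unique maximizer of $\hat N(\tau_j)/(k(\tau_j)\lambda_0(\tau_j))$. By \eqref{eq:fano}, there is thus a model in which the errors are all below $\eta$ with probability at most $1/4+o(1)$. This proves (b).
\end{proof}

\subsubsection*{The band attains the lower bound}
Consider the same models, with $\alpha$ fixed and $\varepsilon_0$ small. Let $h=C_1\varepsilon_0/r$ for a large constant $C_1$. On $[\tau_j-h,\tau_j+h]$, both $\lambda$ and $\mu$ are of order $r$. Read forwards in time, $\Lambda$ and $M$ have jumps $O(1/N)$ and compensators $\int(1+O(1/N))\lambda$ and $\int(1+O(1/N))\mu$.

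By the estimates above, with probability tending to one, $N\geq\sqrt\kappa$ on all these intervals and $N\geq\lambda$ at their older ends. Given the latter, conditioning on a sample at most doubles probabilities. Stop the processes if $N$ falls below $\sqrt\kappa$, and apply Chebyshev's inequality. It shows that $\Lambda$ and $M$ are of order $C_1\varepsilon_0$ on each half of an interval, except with probability $O(1/(\varepsilon_0\sqrt\kappa))=o(1/J)$. By (a), Theorem~\ref{th:width} then applies to both halves if $C_1$ is large enough. With probability at least $0.9-\alpha-o(1)$, the band has relative width $O(\varepsilon_0)$ at every $\tau_j$. For Poisson and gamma bursts, this matches (b) up to a constant.

\section{Discussion}
When genetic change accompanies birth, one tree constrains the number of individuals that were alive in a neutral population, including all those without sampled descendants. The guarantee is conditional on the realized history. It therefore covers density dependence, depletion of susceptible hosts, random environments, mass extinctions and sampling effort that responds to prevalence, without any of them being modeled. Any valid trajectory of population size must lie in the band, with the stated confidence, so the band can also be used to test a proposed trajectory.

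The results also separate identifiability from estimability. The models in Theorem~\ref{th:lower} are identifiable by the theorem of Dieselhorst and Stadler (2026). Yet their population sizes cannot be estimated consistently, uniformly over the times $\tau_j$, when $k$ is at most of order $N^{2/3}(\log n)^{1/3}$. This remains true if every hidden birth is counted. It is a worst-case statement, and particular histories may need fewer lineages. For exact counts, our upper and lower bounds have the same threshold but differ by a factor $(\log(\e/\varepsilon_0))^{1/5}$ in accuracy.

There are several limitations. We take the tree, the order of its nodes and the distances as given, and do not treat the error in inferring them from an alignment. The proofs use neutrality, a fixed burst distribution and a clock shared by all lineages. They do not cover selection, age or spatial structure, or lineage-specific clock rates. The constants were chosen for short proofs, and the band will be wide for trees of typical current size. Finally, deaths between the last birth and sampling at the present leave no trace in the data. A lower bound on the present population size, beyond the number of samples, therefore needs a further assumption.

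\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Bokma, F., V. van den Brink, and T. Stadler (2012). Unexpectedly many extinct hominins. \emph{Evolution} 66, 2969--2974.
\item Dieselhorst, T. and J. Berg (2026). Phylodynamics of somatic evolution: a likelihood-based approach for cellular reproduction. \emph{Mol. Biol. Evol.} 43, msag002.
\item Dieselhorst, T. and T. Stadler (2026). Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926.
\item Douglas, J., R. Bouckaert, S. C. Harris, C. W. Carter Jr., and P. R. Wills (2025). Evolution is coupled with branching across many granularities of life. \emph{Proc. R. Soc. B} 292, 20250182.
\item Dubhashi, D. and D. Ranjan (1998). Balls and bins: a study in negative dependence. \emph{Random Struct. Algorithms} 13, 99--124.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.
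\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\item Hall, M. (2026). Demographic inference of pathogen-infected populations from partially observed transmission forests. arXiv:2609.23624.
\item Hengartner, N. W. and P. B. Stark (1995). Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.} 23, 525--550.
\item Kim, J., E. Mossel, M. Z. R\'acz, and N. Ross (2015). Can one hear the shape of a population history? \emph{Theor. Popul. Biol.} 100, 26--38.
\item King, A. A., Q. Lin, and E. L. Ionides (2022). Markov genealogy processes. \emph{Theor. Popul. Biol.} 143, 77--91.
\item Legried, B. and J. Terhorst (2023). Identifiability and inference of phylogenetic birth-death models. \emph{J. Theor. Biol.} 568, 111520.
\item Louca, S., A. McLaughlin, A. MacPherson, J. B. Joy, and M. W. Pennell (2021). Fundamental identifiability limits in molecular epidemiology. \emph{Mol. Biol. Evol.} 38, 4010--4024.
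\item Louca, S. and M. W. Pennell (2020). Extant timetrees are consistent with a myriad of diversification histories. \emph{Nature} 580, 502--505.
\item Manceau, M., J. Marin, H. Morlon, and A. Lambert (2020). Model-based inference of punctuated molecular evolution. \emph{Mol. Biol. Evol.} 37, 3308--3323.
\item Moeller, M. E., N. V. Mon P\`ere, B. Werner, and W. Huang (2023). Measures of genetic diversification in somatic tissues at bulk and single-cell resolution. \emph{eLife} 12, RP89780.
\item Schnabel, Z. E. (1938). The estimation of the total fish population of a lake. \emph{Amer. Math. Monthly} 45, 348--352.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vaughan, T. G., G. E. Leventhal, D. A. Rasmussen, A. J. Drummond, D. Welch, and T. Stadler (2019). Estimating epidemic incidence and prevalence from genomic data. \emph{Mol. Biol. Evol.} 36, 1804--1816.
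\item Volz, E. M. (2012). Complex population dynamics and the coalescent under neutrality. \emph{Genetics} 190, 187--201.
\end{list}

\appendix
\section{Concentration of counts along the genealogy}\label{app:conc}
The following lemma is a variant of the exponential inequalities of Freedman (1975).

\begin{lemma}\label{lem:conc}
Let $n\geq2$ and $L\geq1$. Each of the following statements holds with probability at least $1-10n^2\e^{-L}$.
\begin{enumerate}
\item[(i)] Let $\Sigma$ be an adapted, increasing pure-jump process with at most $2n$ jumps, each of size at most $b$, and with compensator $\Sigma^*$. Then their increments over every interval $I=(s,t]$ satisfy $|\sqrt{\Sigma(I)}-\sqrt{\Sigma^*(I)}|\leq2\sqrt{bL}$.
\item[(ii)] Let $W$ be a sum of at most $n$ martingale differences, each bounded by $b$ in absolute value, whose conditional variances sum to $V$. Then $|W|\leq2\sqrt{VL}+bL$.
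\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=1/u$ with $u\in\{1,\dots,2n\}$. Since $\e^x\leq1+x+x^2$ for $|x|\leq1$, both
\[
\exp\big(\theta(\Sigma-(1+\theta)\Sigma^*)/b\big)\qquad\text{and}\qquad\exp\big(\theta((1-\theta)\Sigma^*-\Sigma)/b\big)
\]
are supermartingales. Restart them from the value $1$ at time $0$ and at every jump time. By the maximal inequality, each ever exceeds $\e^L$ with probability at most $\e^{-L}$. There are at most $4n(2n+1)\leq10n^2$ of them. Suppose that none exceeds $\e^L$.

For an upper bound on $\Sigma(I)$, start at the first jump in $I$. For a lower bound, start at the last jump up to time $s$, or at $0$. With $x^2=\Sigma(I)$, $y^2=\Sigma^*(I)$ and $z^2=bL$, we obtain for every $u$
\[
(1-1/u)y^2-uz^2\leq x^2\leq(1+1/u)y^2+2uz^2.
\]
If $y\leq x$, the choice $u=\lfloor y/z\rfloor+1$ gives $x^2\leq y^2+3yz+2z^2\leq(y+2z)^2$. If $y>x$, the choice $u=\lfloor x/z\rfloor+2$ gives $y^2\leq x^2+2xz+4z^2\leq(x+2z)^2$. Both choices are at most $2n$, because $x^2\leq2nb$. This proves (i).

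For (ii), the supermartingales $\exp(\pm\theta W/b-\theta^2V/b^2)$ give $|W|\leq V/(ub)+ubL$ for all $u\leq2n$, except with probability $4n\e^{-L}$. Take $u=\lfloor\sqrt{V/L}/b\rfloor+1$, which is allowed because $V\leq nb^2$.
\end{proof}

The event $\G$ consists of the following bounds. Nodes are indexed by their rank, so that node times are stopping times.
\begin{itemize}
\item For the full tree, we apply (i) to the number of coalescences, to the losses of unmarked branches for each $\nu$, and to $\Sigma_1,\dots,\Sigma_n$. These are $n+3$ bounds.
\item For each of the fewer than $2n$ nodes, we apply (i) to the coalescences of the pruned tree and to the losses of unmarked cohort branches for each $\nu$. These are at most $6n$ bounds.
\item For each of the at most $n^2/10$ windows, we apply (i) to the weighted number of coalescences, and to the closings of branches opened in each of blocks $1$, $2$ and $4$. For each $\nu$, we also apply (i) to $X$ and to the sums of the $y_j$, apply (ii) to $W$, and require $f^-_{il}\leq f_{il}\leq f^+_{il}$ for each non-empty $\mathcal E_{il}$. These are $16$ bounds per window.
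\end{itemize}
For the closings, the $y_j$ and $W$, time is the index $j$ and the conditional expectations are $\E_j$. In total there are fewer than $10n^2$ bounds, each failing with probability at most $10n^2\e^{-L}$. Hence $P(\G)\geq1-100n^4\e^{-L}=1-\alpha$.

\section{Information in a single branch under Poisson and gamma bursts}
\begin{lemma}\label{lem:kl}
Let $f_\beta$ be the distribution of a sum of $B+1$ independent bursts with a fixed Poisson or gamma distribution, where $B$ is Poisson with mean $\beta\geq0$. If $d=|\beta-\beta'|\leq1$, then $\KL(f_{\beta'}\|f_\beta)\leq Cd^2$, where $C$ depends only on the burst distribution.
\end{lemma}
\begin{proof}
Adding an independent compound Poisson variable cannot increase the divergence. It therefore suffices to bound $\KL(f_d\|f_0)$ and $\KL(f_0\|f_d)$.

Let $g_b$ be the density of a sum of $b+1$ bursts. We have $I=\int(g_1-g_0)^2/g_0<\infty$ and $\KL(g_b\|g_0)\leq Cb^2$. Indeed, for Poisson bursts with mean $\eta$, $I=\e^\eta-1$ and the divergence is at most $\eta b^2$. For gamma bursts with shape $s$, the ratio $g_1(x)/g_0(x)$ is proportional to $x^s$. The divergence is then the remainder in the first-order Taylor expansion of $\log\Gamma$ about $(b+1)s$, evaluated at $s$. As $(\log\Gamma)''$ is decreasing, it is at most $\frac12(\log\Gamma)''(s)\,s^2b^2$.

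Let $B$ have mean $d$. The distribution of the sum given $B\leq1$ is $\tilde f=(g_0+dg_1)/(1+d)$. Bounding by the corresponding chi-squared divergences shows that $\KL(\tilde f\|g_0)$ and $\KL(g_0\|\tilde f)$ are both at most $Id^2$. By convexity, and since $b^2\leq2b(b-1)$ for $b\geq2$,
\[
\KL(f_d\|f_0)\leq Id^2+2C\,\E\big(B(B-1)\big)=(I+2C)d^2.
\]
In the other direction, $f_d\geq(1-d^2/2)\tilde f$, so $\KL(f_0\|f_d)\leq Id^2-\log(1-d^2/2)\leq(I+1)d^2$.
\end{proof}

\end{document}
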